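\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\St}{\mathfrak S}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\lm}{\lambda_{\min}^{\rho}}

\begin{document}
\title{On optimal Lipschitz semicontinuity bounds for Entanglement of Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a finite-rank bipartite state with minimal positive eigenvalue $\lambda$ and $\rank\rho_A=d<\infty$. Holevo and Shirokov proved that the Entanglement of Formation (EoF) satisfies $E_F(\rho)-E_F(\sigma)\le L\|\rho-\sigma\|_1/2$ whenever $\supp\sigma\subseteq\supp\rho$, with $L=(\ln d-E_F(\rho))/\lambda$. We show that one can take $L=\ln d+c/\sqrt\lambda$, where $c=1.3254\ldots$ is twice the Laplace limit, and we construct states showing that neither of the coefficients $1$ and $c$ can be decreased. The term $\ln d$ can be replaced by the oscillation of the entanglement entropy on $\supp\rho$. The resulting bound is attained, up to an additive absolute constant, for every $\lambda\le1/2$. In finite dimensions these bounds hold, and are equally sharp, for the entanglement cost.

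We also determine how far the two-qubit counterexample of Holevo and Shirokov, in which the EoF drops by about $1.07\sqrt t$, can be strengthened. In any dimension, admixing a pure state with weight $t$ makes the EoF fall below its affine interpolation by at most $2c\sqrt{t(1-t)}$, and the universal constant $2c$ is optimal. For admixtures of rank at most $k$ the optimal constant lies between $\ln 4k$ and $\ln4k+2c$.
\end{abstract}

\section{Introduction}

The entanglement of a unit vector $\psi$ of a bipartite system $AB$ is the entropy $E(\psi)=S(\psi_A)$ of its marginal. The Entanglement of Formation (EoF) \cite{BDSW} extends this quantity to mixed states:
\[
E_F(\rho)=\inf\Bigl\{\sum_jp_jE(\psi_j)\;\Big|\;\sum_jp_j|\psi_j\rangle\langle\psi_j|=\rho\Bigr\}.
\]
In infinite dimensions we allow continuous ensembles in this formula \cite{EM}.\footnote{By \cite{MSZ} this does not change the infimum.}

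A bounded Hermitian operator $\Lambda$ on a subspace $\HH_0\supseteq\supp\rho$ is called \emph{supporting} at $\rho$ if
\[
\Tr\Lambda\rho=E_F(\rho)\quad\textrm{and}\quad\langle\psi|\Lambda|\psi\rangle\le E(\psi)\quad\textrm{for all unit }\psi\in\HH_0.
\]
It is \emph{local} if $\HH_0=\supp\rho$ and \emph{global} if $\HH_0=\HH_{AB}$. Holevo and Shirokov \cite[Theorem 1]{HS} proved that, for $L>0$, a supporting operator with spectral diameter at most $L$ exists if and only if
\begin{equation}\label{LSC}
E_F(\rho)-E_F(\sigma)\le L\,\frac{\|\rho-\sigma\|_1}{2}\qquad\forall\sigma\in\St(\HH_0).
\end{equation}
They applied this criterion in both directions. First, they found a two-qubit state $\rho$ and a pure state $\sigma$ such that
\begin{equation}\label{drop}
E_F(\rho)-E_F((1-t)\rho+t\sigma)=K\sqrt t+O(t),\qquad K\approx1.07,
\end{equation}
so that no global supporting operator exists at $\rho$. Second, for a finite-rank state $\rho$ with minimal positive eigenvalue $\lambda=\lm$, they proved (\ref{LSC}) on $\HH_0=\supp\rho$ with
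\begin{equation}\label{old}
L=\frac{\ln d-E_F(\rho)}{\lambda},\quad d=\rank\rho_A,\qquad\textrm{and with}\qquad L=\frac{S(\rho_A)}{\lambda^2}-\frac{E_F(\rho)}{\lambda}.
\end{equation}
If $\supp\rho=\supp\rho_A\otimes\supp\rho_B$, the same constants work for all $\sigma$ \cite[Propositions 7 and 9]{HS}.

Since then, Song and Zong \cite{SZ} have characterized the entangled two-qubit states which have a global supporting operator. Holevo and Shirokov \cite{HS2} have obtained a global bound at pure states with equal Schmidt coefficients. The constants (\ref{old}) are used in \cite{MY} to decide when the EoF coincides with its Moreau--Yosida approximation.

This article determines how far (\ref{drop}) and (\ref{old}) can be improved. In both cases the answer involves the number\footnote{The maximum in (\ref{c}) is the Laplace limit, known from Kepler's equation.}
\begin{equation}\label{c}
c=2\max_{y>0}\frac{y}{\cosh y}=1.32548\ldots
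\end{equation}
In Section 3 we show that, at a finite-rank state with $S(\rho_A)<\infty$, a local supporting operator reproduces the function $E$ on the whole unit sphere of $\supp\rho$ with error at most $c/\sqrt\lambda$, whatever the dimensions of $A$ and $B$. Hence (\ref{old}) can be replaced by
\begin{equation}\label{new}
L=\ln d+\frac{c}{\sqrt\lambda}\qquad\textrm{and}\qquad L=\frac{S(\rho_A)}{\lambda}+\frac{c}{\sqrt\lambda}.
\end{equation}
In finite dimensions the same holds for the entanglement cost. The constants (\ref{old}) may remain smaller for particular states, for instance when $\lambda$ is large or $E_F(\rho)$ is close to $\ln d$.

In Section 4 we construct states showing that both terms of the first constant in (\ref{new}), and the leading term of the second, are optimal. In Section 5 we prove that the supremum of the coefficients $K$ which can occur in (\ref{drop}) with a pure state $\sigma$ is $2c=2.6509\ldots$, and we treat admixtures of higher rank. These optimality claims refer to the worst case over all dimensions. We do not find the best constants for a fixed system.

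The estimates which one gets from the continuity bounds \cite{N,W}, or from the Lipschitz property of $E$ \cite{HLW}, carry a factor $\ln d$ in front of $\sqrt t$ and $1/\sqrt\lambda$. We remove it by noting that the gradient of $E$ is a matrix version of the Kalton--Peck map. Such maps are known to be symmetric up to a bounded error \cite{KP,RW}, and Lemma \ref{sym} is a sharp form of this fact. The number $c$ has appeared in entanglement theory as the maximal entangling rate of the Ising interaction ($1.9123$ in bits) \cite{Dur,CLVV}. Our extremal states rely on the two-point log-Sobolev inequality \cite{DSC}; log-Sobolev inequalities were applied to supporting operators in \cite{HS2}. The symmetry of these states is that of the flat pyramids studied in \cite{HU}.

\section{Preliminaries}

All Hilbert spaces are separable and logarithms are natural. We write $\St(\HH)$ for the set of states on $\HH$, $\psi_A=\Tr_B|\psi\rangle\langle\psi|$, and $D(\Lambda)=\max\Sp(\Lambda)-\min\Sp(\Lambda)$. The functions $S$ and $E_F$ are extended homogeneously to positive trace-class operators. Thus $E(\psi)=S(\psi_A)$ is defined for every vector and $E(z\psi)=|z|^2E(\psi)$. A \emph{decomposition} of $\rho$ is a family of vectors with $\sum_j|\psi_j\rangle\langle\psi_j|=\rho$. It is \emph{optimal} if $\sum_jE(\psi_j)=E_F(\rho)$.

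The EoF is convex and lower semicontinuous. It does not increase under local channels or, on average, under local measurements \cite{EM}. If $Q=Q^A\otimes Q^B$ is a product of projectors, then (see \cite[proof of Proposition 9]{HS})
\begin{equation}\label{cut}
E(Q\psi)\le E(\psi),\qquad\textrm{and hence}\qquad E_F(Q\rho Q)\le E_F(\rho).
\end{equation}
In finite dimensions the EoF is continuous \cite{N}, every state has an optimal decomposition of length at most $(\dim\HH_{AB})^2$ \cite{U}, and every state has a local supporting operator \cite{HS}.

For finite-dimensional systems the entanglement cost is $E_C(\rho)=\lim_nE_F(\rho^{\otimes n})/n$ \cite{HHT}. It is convex and does not increase under local channels \cite{DHR}. It coincides with $E_F$ on all states supported by the span of vectors $e_i\otimes f_i$, where $\{e_i\}$ and $\{f_i\}$ are orthonormal \cite{VDC,WY}.

Let $\rho$ be a finite-rank state with $S(\rho_A)<\infty$. Put $\HH_\rho=\supp\rho$, let $P_\rho$ be the projector onto $\HH_\rho$, and let $\rho^{-1}$ be the inverse of $\rho$ on $\HH_\rho$. A unit vector $\psi\in\HH_\rho$ satisfies $\psi_A\le\rho_A/\lm$. So $E(\psi)\le S(\rho_A)/\lm$, and $E$ is continuous on $\HH_\rho$ by the dominated convergence theorem for entropy \cite[Appendix]{LR}. Define the oscillation
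\[
\omega(\rho)=\max E(\psi)-\min E(\psi),\qquad\psi\in\HH_\rho,\ \|\psi\|=1.
\]
Then
\begin{equation}\label{osc}
\omega(\rho)\le\min\{\ln\rank\rho_A,\ S(\rho_A)/\lm\}.
\end{equation}
Let $L_F(\rho)$ be the least $L\ge0$ for which (\ref{LSC}) holds with $\HH_0=\HH_\rho$. Let $L_C(\rho)$ be the same quantity for $E_C$.

In the rest of this section $A$ and $B$ are finite-dimensional. For a vector with Schmidt decomposition $\psi=\sum_ia_ie_i\otimes f_i$, $a_i>0$, put
\[
G(\psi)=-\sum_ia_i\ln\frac{a_i^2}{\|\psi\|^2}\;e_i\otimes f_i=-\Bigl(\ln\frac{\psi_A}{\|\psi\|^2}\otimes I_B\Bigr)\psi,\qquad G(0)=0.
\]
The map $G$ is continuous and commutes with local unitaries. It satisfies $G(z\psi)=zG(\psi)$ for $z\in\mathbb C$, $\langle\psi|G(\psi)\rangle=E(\psi)$, and
\begin{equation}\label{leib}
G(\psi\otimes\phi)=G(\psi)\otimes\phi+\psi\otimes G(\phi)
\end{equation}
for vectors of two bipartite systems. The function $E$ is continuously differentiable, with
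\begin{equation}\label{grad}
\frac{d}{ds}E(\psi+s\phi)\Big|_{s=0}=2\re\langle\phi|G(\psi)\rangle.
\end{equation}
To see this, write $E(\psi)=\Tr\eta(\psi_A)-\eta(\|\psi\|^2)$ with $\eta(x)=-x\ln x$, and replace $\eta(x)$ by $\eta(x+\varepsilon)$. As $\varepsilon\to0$, the resulting smooth functions and their gradients converge locally uniformly to $E$ and $2G$.

The following optimality condition is standard, cf.\ \cite[Theorem 1]{HU}.

\begin{lemma}\label{stat}
A state $\rho$ of a finite-dimensional system $AB$ has exactly one local supporting operator $\Lambda_\rho$, and $L_F(\rho)=D(\Lambda_\rho)$. Every optimal decomposition $\{\psi_j\}$ of $\rho$ satisfies $\Lambda_\rho\psi_j=P_\rho G(\psi_j)$.
\end{lemma}

\emph{Proof.} Let $\Lambda$ be a local supporting operator. The function $E(\psi)-\langle\psi|\Lambda|\psi\rangle$ is nonnegative on $\HH_\rho$, and its values at the $\psi_j$ sum to zero. So each $\psi_j$ is a minimum point, and (\ref{grad}) gives $\Lambda\psi_j=P_\rho G(\psi_j)$. This determines $\Lambda$, since the $\psi_j$ span $\HH_\rho$. The formula for $L_F(\rho)$ now follows from \cite[Theorem 1]{HS}. $\Box$\medskip

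Throughout, $u=1.199678\ldots$ is the positive root of $u\tanh u=1$, and $\ell=c/2$. The maximum in (\ref{c}) is attained at $u$, so
\begin{equation}\label{ul}
\ell=\frac{u}{\cosh u}=\frac1{\sinh u},\qquad\sqrt{1+\ell^2}=u.
\end{equation}

\section{Dimension-free bound for the supporting operator}

\begin{theorem}\label{main}
Let $A$ and $B$ be systems of any dimensions, and let $\rho$ be a finite-rank state with $S(\rho_A)<\infty$. There is a local supporting operator $\Lambda_\rho$ at $\rho$ such that
\begin{equation}\label{approx}
0\le E(v)-\langle v|\Lambda_\rho|v\rangle\le c\sqrt{\langle v|\rho^{-1}|v\rangle-1}
\end{equation}
for every unit vector $v\in\HH_\rho$. Consequently,
\begin{equation}\label{LF}
L_F(\rho)\le\omega(\rho)+c\sqrt{1/\lm-1}.
\end{equation}
\end{theorem}

Together with (\ref{osc}), this gives (\ref{new}). The proof is based on an estimate for the quantity
\[
\Delta(\phi,\psi)=\langle\phi|G(\psi)\rangle-\langle G(\phi)|\psi\rangle,
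\]
which would vanish if $G$ were a Hermitian operator.

\begin{lemma}\label{sym}
For any vectors $\phi,\psi$ of a finite-dimensional system $AB$,
\begin{equation}\label{ell}
c^{-2}\bigl(\re\Delta(\phi,\psi)\bigr)^2+\bigl(\re\langle\phi|\psi\rangle\bigr)^2\le\|\phi\|^2\|\psi\|^2
\end{equation}
and
\begin{equation}\label{sup}
\bigl|E(\psi+\phi)-E(\psi)-E(\phi)-2\re\langle G(\phi)|\psi\rangle\bigr|\le2c\,\|\psi\|\|\phi\|.
\end{equation}
\end{lemma}

Inequality (\ref{sup}) may be compared with the bounds on the entanglement of superpositions in \cite{LPS,Gour}. It identifies the interference term up to an error which depends neither on the dimension nor on the entanglement of $\psi$ and $\phi$.\smallskip

\emph{Proof.} Fix $s\in\mathbb R$ and put $N=\sqrt{\ell^2+s^2}$. We claim that there is $\nu\in[-N,N]$ such that
\begin{equation}\label{scal}
|y+s|\le N\cosh y+\nu\sinh y\qquad\forall y\in\mathbb R.
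\end{equation}
By symmetry we may assume that $s\ge0$.

If $s\le u$, convexity of $\sinh$ and (\ref{ul}) give $\ell\sinh s\le s/u\le s$. Hence $\ell\cosh s\le N$. Since $|y+s|\le\ell\cosh(y+s)$, we can take $\nu=\ell\sinh s$.

If $s>u$, take $\nu=1$. From $e^y\ge1+y$ we get $y-\sinh y\le\cosh y-1\le s(\cosh y-1)$, that is, $y+s\le s\cosh y+\sinh y$. With $w=|y|/2$ we also have
\[
\frac{|y+\sinh y|}{\cosh y+1}=\frac{w}{\cosh^2w}+\tanh w\le\frac{\ell}{\cosh w}+\tanh w\le\sqrt{\ell^2+1}<s,
\]
so that $-y-s\le s\cosh y+\sinh y$. As $s\le N$, this proves (\ref{scal}).

To prove (\ref{ell}) we may assume that $\psi=\sum_ia_ie_i\otimes f_i$ and $\phi=\sum_jb_je'_j\otimes f'_j$ are Schmidt decompositions of unit vectors. Put $w_{ij}=\langle e'_j|e_i\rangle\langle f'_j|f_i\rangle$. By the Cauchy--Schwarz and Bessel inequalities, all row and column sums of the matrix $(|w_{ij}|)$ are at most $1$. We have
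\[
s\langle\phi|\psi\rangle-\tfrac12\Delta(\phi,\psi)=\sum_{i,j}a_ib_jw_{ij}\Bigl(s+\ln\frac{a_i}{b_j}\Bigr).
\]
By (\ref{scal}) the modulus of this sum is at most
\[
\sum_{i,j}|w_{ij}|\Bigl(\frac{N+\nu}2a_i^2+\frac{N-\nu}2b_j^2\Bigr)\le N.
\]
Thus $|s\re\langle\phi|\psi\rangle-\ell\,c^{-1}\re\Delta(\phi,\psi)|\le\sqrt{s^2+\ell^2}$ for every real $s$. This implies (\ref{ell}).

By (\ref{grad}),
\[
\frac d{ds}E(\psi+s\phi)=2\re\langle G(\phi)|\psi\rangle+2sE(\phi)+2\re\Delta(\phi,\psi+s\phi).
\]
The Gram determinant $\|\phi\|^2\|\psi+s\phi\|^2-(\re\langle\phi|\psi+s\phi\rangle)^2$ does not depend on $s$. So (\ref{ell}) bounds the modulus of the last term by $2c\|\phi\|\|\psi\|$. Integration over $[0,1]$ gives (\ref{sup}). $\Box$\medskip

\emph{Proof of Theorem \ref{main}.} Assume first that $A$ and $B$ are finite-dimensional, and let $\{\psi_j\}$ be an optimal decomposition of $\rho$. Put $z_j=\langle\psi_j|\rho^{-1}|v\rangle$ and $\phi_j=z_j\psi_j$. Then $\sum_j\phi_j=v$ and
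\[
\Bigl(\sum_j\|\phi_j\|\Bigr)^2\le\sum_j|z_j|^2=\langle v|\rho^{-1}|v\rangle.
\]
By Lemma \ref{stat},
\[
\langle v|\Lambda_\rho|v\rangle=\sum_j\langle v|G(\phi_j)\rangle=E(v)+\sum_j\Delta(v,\phi_j).
\]
By (\ref{ell}), the planar vector $\bigl(c^{-1}\re\Delta(v,\phi_j),\,\re\langle v|\phi_j\rangle\bigr)$ has length at most $\|\phi_j\|$. The sum of these vectors is $\bigl(c^{-1}(\langle v|\Lambda_\rho|v\rangle-E(v)),\,1\bigr)$. The triangle inequality gives (\ref{approx}).

In the general case, take finite-rank projectors $Q^A_n$, $Q_n^B$ increasing to the unit operators, and put $Q_n=Q_n^A\otimes Q_n^B$. For large $n$ the operator $V_n=Q_n(P_\rho Q_nP_\rho)^{-1/2}$ is an isometry of $\HH_\rho$ into a finite-dimensional bipartite space. If $\psi_n\to\psi$ in $\HH_\rho$, then $V_n\psi_n=Q_n\psi_n'$ with $\psi_n'\to\psi$ in $\HH_\rho$. So $E(V_n\psi_n)\to E(\psi)$: the upper limit is controlled by (\ref{cut}) and continuity of $E$ on $\HH_\rho$, and the lower limit by lower semicontinuity. Hence $E\circ V_n\to E$ uniformly on the unit sphere of $\HH_\rho$, and $E_F(V_n\rho V_n^*)\to E_F(\rho)$. Let $\Lambda_n$ be the local supporting operator at $V_n\rho V_n^*$. The operators $V_n^*\Lambda_nV_n$ are bounded uniformly in $n$ by (\ref{approx}). Any of their limit points is supporting at $\rho$ and satisfies (\ref{approx}).

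Finally, (\ref{approx}) shows that $D(\Lambda_\rho)$ does not exceed the right-hand side of (\ref{LF}). It remains to apply \cite[Theorem 1]{HS}. $\Box$\medskip

The bound (\ref{LF}) survives regularization, although the minimal eigenvalue of $\rho^{\otimes n}$ is exponentially small.

\begin{proposition}\label{cost}
For every state $\rho$ of a finite-dimensional system $AB$,
\[
L_C(\rho)\le\omega(\rho)+c\sqrt{1/\lm-1}.
\]
\end{proposition}

\emph{Proof.} Let $\tau$ be a state of another finite-dimensional system $A'B'$. Put $\Lambda=\Lambda_{\rho\otimes\tau}$ and consider the Hermitian operator $M=\Tr_{A'B'}[\Lambda(P_\rho\otimes\tau)]-E_F(\tau)P_\rho$ on $\HH_\rho$. We first show that
\begin{equation}\label{tens}
0\le E(v)-\langle v|M|v\rangle\le c\sqrt{1/\lm-1}\qquad\textrm{for all unit }v\in\HH_\rho.
\end{equation}
The left inequality holds because
\[
\Tr\Lambda(|v\rangle\langle v|\otimes\tau)\le E_F(|v\rangle\langle v|\otimes\tau)\le E(v)+E_F(\tau).
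\]
Let $v$ maximize the middle expression in (\ref{tens}), and let $\mu$ be the maximum. By (\ref{grad}) and the Lagrange multiplier rule, $P_\rho G(v)-Mv=\mu v$. Take an optimal decomposition $\{\Psi_j\}$ of $\rho\otimes\tau$, and put
\[
y_j=(\langle v|\otimes I)\Psi_j,\qquad\Phi_j=v\otimes y_j,\qquad s=\langle v|\rho|v\rangle\ge\lm.
\]
Then $\{y_j\}$ is a decomposition of $s\tau$. Lemma \ref{stat} and (\ref{leib}) give, respectively,
\begin{align*}
\sum_j\langle\Phi_j|G(\Psi_j)\rangle&=\Tr\bigl[(|v\rangle\langle v|\otimes I)\Lambda(\rho\otimes\tau)\bigr]=\langle Mv|\rho v\rangle+sE_F(\tau),\\
\sum_j\langle G(\Phi_j)|\Psi_j\rangle&=\langle G(v)|\rho v\rangle+\sum_jE(y_j).
\end{align*}
Since $\sum_jE(y_j)\ge sE_F(\tau)$, subtraction yields $\sum_j\re\Delta(\Phi_j,\Psi_j)\le-\mu s$. On the other hand, $\langle\Phi_j|\Psi_j\rangle=\|y_j\|^2$, so by (\ref{ell})
\[
\sum_j|\re\Delta(\Phi_j,\Psi_j)|\le c\sum_j\|y_j\|\sqrt{\|\Psi_j\|^2-\|y_j\|^2}\le c\sqrt{s(1-s)}.
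\]
Thus $\mu\le c\sqrt{1/s-1}$, which proves (\ref{tens}).

Now let $\sigma\in\St(\HH_\rho)$, $\varepsilon=\|\rho-\sigma\|_1/2$ and $\rho_t=(1-t)\rho+t\sigma$ for $0\le t<1$. The state $\rho_t$ has support $\HH_\rho$, and its positive eigenvalues are at least $(1-t)\lm$. Put
\[
L_t=\omega(\rho)+c\sqrt{[(1-t)\lm]^{-1}-1},\qquad\varphi(t)=E_F(\rho_t^{\otimes n}).
\]
If $\Lambda$ is the local supporting operator at $\rho_t^{\otimes n}$, then $\varphi(t')\ge\Tr\Lambda\rho_{t'}^{\otimes n}$, with equality at $t'=t$. The derivative of the right-hand side at $t'=t$ is a sum of $n$ terms $\Tr M_i(\sigma-\rho)$, one for each tensor factor. Here $D(M_i)\le L_t$, by (\ref{tens}) applied to $\rho_t$ and $\tau=\rho_t^{\otimes(n-1)}$. So the lower right Dini derivative of the continuous function $\varphi$ is at least $-nL_t\varepsilon$. As $L_t$ increases with $t$, we get $\varphi(0)-\varphi(t)\le ntL_t\varepsilon$. Letting $n\to\infty$ and using convexity of $E_C$, we obtain
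\[
E_C(\rho)-E_C(\sigma)\le\frac{E_C(\rho)-E_C(\rho_t)}{t}\le L_t\varepsilon.
\]
It remains to let $t\to0$. $\Box$

\begin{corollary}\label{glob}
Let $\rho$ be a finite-rank state with $\supp\rho=\supp\rho_A\otimes\supp\rho_B$, and let $\lambda=\lm$. Then, for every $\sigma\in\St(\HH_{AB})$,
\[
E_F(\rho)-E_F(\sigma)\le\Bigl[\frac{c}{\sqrt\lambda}+\frac12\ln\frac1\lambda\Bigr]\frac{\|\rho-\sigma\|_1}2.
\]
In finite dimensions the same inequality holds for $E_C$.
\end{corollary}

\emph{Proof.} For $X=A,B$ take a channel which maps all states of $X$ into $\St(\supp\rho_X)$ and fixes the states in this set. The product of these channels fixes $\rho$, and it increases neither the trace distance nor $E_F$ nor $E_C$. So we may assume that $\sigma\in\St(\HH_\rho)$. If $d=\min\{\rank\rho_A,\rank\rho_B\}$, then $\omega(\rho)=\ln d$ and $\lambda\le d^{-2}$. Apply Theorem \ref{main} and Proposition \ref{cost}. $\Box$

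\section{Basic example and its corollaries}

We now construct states whose optimal decompositions nearly saturate Lemma \ref{sym}. Let $\xi$ be the random variable taking the values $e^u$ and $-e^{-u}$ with probabilities
\[
p=\frac{e^{-u}}{2\cosh u}=0.08322\ldots\qquad\textrm{and}\qquad q=1-p.
\]
Direct calculation with (\ref{ul}) gives $\EE\xi=0$, $\EE\xi^2=1$ and
\begin{equation}\label{mom}
\EE\xi^3=\frac2\ell,\quad\EE\xi^4=1+\frac4{\ell^2}<10.11,\quad\EE\,\xi\ln\xi^2=c,\quad\EE\,\xi^2\ln\xi^2=2.
\end{equation}
Fix $m\ge2$. Let $\xi_1,\dots,\xi_m$ be the coordinate functions on $\Omega=\{e^u,-e^{-u}\}^m$, equipped with the product measure $\pi$ under which they are independent copies of $\xi$. Let $\HH_A=\HH_B$ have an orthonormal basis $\{|x\rangle\}_{x\in\Omega}$, and define the isometry
\[
J:L^2(\pi)\to\HH_{AB},\qquad Jf=\sum_{x\in\Omega}f(x)\sqrt{\pi(x)}\,|xx\rangle.
\]
Put
\[
v=J1,\qquad\KK=J\Bigl\{\sum_ia_i\xi_i\;\Big|\;a_i\in\mathbb C,\ \sum_ia_i=0\Bigr\}.
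\]
The subspace $\KK$ has dimension $m-1$ and is orthogonal to $v$. With $P_\KK$ the projector onto $\KK$, our basic states are
\begin{equation}\label{rt}
\rho_t=(1-t)\frac{P_\KK}{m-1}+t|v\rangle\langle v|.
\end{equation}

\begin{proposition}\label{ex}
There is an absolute constant $C_0>0$ such that the following holds for all $m\ge2$, with $c_m=c-C_0/\sqrt m$.
\begin{enumerate}
\item[\emph{(i)}] Every unit vector $\psi\in\KK\oplus\mathbb Cv$ satisfies $-c\le E(\psi)-E(v)\le2$.
\item[\emph{(ii)}] If $0\le t\le1/m$, every optimal decomposition $\{\psi_j\}$ of $\rho_t$ satisfies
\[
\Bigl(\sum_j|\Delta(v,\psi_j)|^2\Bigr)^{1/2}\ge c_m.
\]
\item[\emph{(iii)}] If $0<t\le1/m$, then $E(v)-\langle v|\Lambda_{\rho_t}|v\rangle\ge c_m/\sqrt t$.
\end{enumerate}
\end{proposition}

Since $\langle v|\rho_t^{-1}|v\rangle=1/t$, claim (iii) shows that the constant $c$ in (\ref{approx}) is optimal.

For $F\ge0$ write $\Ent F=\EE F\ln(F/\EE F)$. The main point of the proof is that, among linear combinations of the $\xi_i$, the entropy is nearly maximal only near the multiples of a single $\xi_i$.

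\begin{lemma}\label{stab}
For $g=\sum_ia_i\xi_i$ with arbitrary complex coefficients,
\[
\Ent|g|^2\le2\|g\|^2-\tfrac1{20}\bigl(\|g\|^2-\max_i|a_i|^2\bigr).
\]
\end{lemma}

\emph{Proof.} We may assume that $\|g\|=1$ and $s=|a_1|^2=\max_i|a_i|^2$.

If $s\le2/3$, then $\sum_i|a_i|^4\le5/9$. (This sum is at most $s$, and at most $s^2+(1-s)^2$.) So
\[
\EE|g|^4=2+\Bigl|\sum_ia_i^2\Bigr|^2+(\EE\xi^4-3)\sum_i|a_i|^4\le3+7.11\cdot\tfrac59<7.
\]
By Jensen's inequality, $\Ent|g|^2\le\ln\EE|g|^4<\ln7<2-1/20$.

Let $s\ge2/3$. The two-point log-Sobolev inequality \cite[Theorem A.2]{DSC} states that
\[
\Ent|f(\xi)|^2\le\kappa\operatorname{Var}f(\xi),\qquad\kappa=\frac{\ln(q/p)}{q-p}=2u^2.
\]
It holds for complex $f$ because $\operatorname{Var}|f|\le\operatorname{Var}f$. By tensorization \cite[Lemma 3.2]{DSC}, the entropy of $|g|^2$ with respect to $\xi_2,\dots,\xi_m$, for fixed $\xi_1$, is at most $\kappa\sum_{i\ge2}|a_i|^2$. Since $\EE[\,|g|^2\mid\xi_1]=s\xi_1^2+1-s$, the chain rule for $\Ent$ gives
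\[
\Ent|g|^2\le\Ent(s\xi^2+1-s)+\kappa(1-s)\doteq\Phi(s).
\]
The function $\Phi$ is convex and $\Phi(1)=2$. With $r=(2-p)/3=0.6389\ldots$ we have
\[
\Phi(2/3)=r\ln\frac rp+(1-r)\ln\frac{1-r}q+\frac{2u^2}3<0.967+0.960<2-\frac1{60}.
\]
Hence $\Phi(s)\le2-(1-s)/20$ on $[2/3,1]$. $\Box$\medskip

\emph{Proof of Proposition \ref{ex}.} The letter $C$ denotes absolute constants, which may change from line to line. Put $h=-\ln\pi$. For every $f\in L^2(\pi)$ we have
\begin{equation}\label{EJ}
E(Jf)=\EE h|f|^2-\Ent|f|^2,\qquad\Delta(v,Jf)=-\EE f\ln\frac{|f|^2}{\|f\|^2},
\end{equation}
and $G(v)=Jh$. Every vector in $\KK\oplus\mathbb Cv$ has the form $Jf$, where $f=a_0+g$, $g=\sum_{i\ge1}a_i\xi_i$ and $\sum_{i\ge1}a_i=0$. Since $h=E(v)+\ell\sum_i\xi_i$, relations (\ref{mom}) and (\ref{EJ}) give
\begin{equation}\label{Ef}
E(Jf)=E(v)\|f\|^2+2\|g\|^2-\Ent|f|^2.
\end{equation}
Apply (\ref{sup}) to $\psi=Jg$ and $\phi=a_0v$. The terms containing $h$ cancel, and we get $\Ent|f|^2\le\Ent|g|^2+2c|a_0|\|g\|$. By Lemma \ref{stab},
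\begin{equation}\label{up}
\Ent|f|^2\le2\|g\|^2+2c|a_0|\|g\|-\tfrac1{20}\delta(f),\qquad\delta(f)\doteq\|g\|^2-\max_{i\ge1}|a_i|^2.
\end{equation}
Claim (i) follows from (\ref{Ef}), (\ref{up}) and $\Ent|f|^2\ge0$.\smallskip

To prove (ii), note that by (\ref{Ef}) a decomposition $\{Jf_j\}$ of $\rho_t$ is optimal exactly when it maximizes $\sum_j\Ent|f_j|^2$. Denote this maximum by $R(t)$. Consider the unit vectors
\[
\zeta_i=\sqrt t+\sqrt{\frac{(1-t)m}{m-1}}\Bigl(\xi_i-\frac1m\sum_k\xi_k\Bigr),\qquad i=1,\dots,m.
\]
The vectors $J\zeta_i/\sqrt m$ form a decomposition of $\rho_t$. Conditioning on $\xi_i$ does not increase $\Ent$, so
\[
R(t)\ge\Ent\bigl((\alpha\xi+\sqrt t)^2+\beta\bigr),\qquad\alpha=\sqrt{(1-t)(1-1/m)},\quad\beta=(1-t)/m.
\]
The function $(\alpha,y,\beta)\mapsto\Ent((\alpha\xi+y)^2+\beta)$ is smooth near $(1,0,0)$. By (\ref{mom}), its value at this point is $2$ and its derivative in $y$ is $2c$. The numbers $1-\alpha$, $\beta$ and $t$ are $O(1/m)$, so Taylor's formula gives
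\begin{equation}\label{low}
R(t)\ge2+2c\sqrt t-C/m.
\end{equation}
This is first obtained for large $m$, and then for all $m$ by increasing $C$.

Let $\{Jf_j\}$ be an optimal decomposition. The squared moduli of the constant terms of the $f_j$ sum to $t$. Summing (\ref{up}) and using the Cauchy--Schwarz inequality, we get
\[
R(t)\le2+2c\sqrt t-\tfrac1{20}\sum_j\delta(f_j).
\]
Comparison with (\ref{low}) shows that $\sum_j\delta(f_j)\le C/m$. We can therefore write
\begin{equation}\label{near}
f_j=z_j\xi_{i(j)}+r_j,\qquad r_j\perp\xi_{i(j)},\qquad\sum_j\|r_j\|^2=t+\sum_j\delta(f_j)\le C/m.
\end{equation}

Next we show that any $f=z\xi_i+r$ with $r\perp\xi_i$ satisfies
\begin{equation}\label{lip}
|\Delta(v,Jf)|\ge c\|f\|-C\|r\|.
\end{equation}
By homogeneity we may assume that $\|f\|=1$ and $z\ge0$. Then $\|f-\xi_i\|^2=2-2z\le2\|r\|^2\le2$. Both values $w_0$ of $\xi$ are nonzero, so
\[
\bigl|w\ln|w|^2-w_0\ln w_0^2\bigr|\le C\bigl(|w-w_0|+|w-w_0|^2\bigr)\qquad\forall w\in\mathbb C.
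\]
Taking expectations gives $\bigl|\EE f\ln|f|^2-c\bigr|\le C\|r\|$. In view of (\ref{EJ}), this proves (\ref{lip}). Since $\sum_j\|f_j\|^2=1$, claim (ii) follows from (\ref{near}), (\ref{lip}) and Minkowski's inequality.\smallskip

For (iii) we use an observation which will also be needed later. Permutations of the $m$ coordinates act on $\HH_{AB}$ by local unitaries. They fix $v$ and preserve $\KK$, and $\KK$ contains no nonzero fixed vector. Let $\rho$ be any state invariant under these unitaries, with $v\in\HH_\rho$ and with an optimal decomposition $\{\psi_j\}$. Put $w=\Lambda_\rho v-P_\rho G(v)$. The operator $\Lambda_\rho$ is unique, hence invariant, and so $w$ is a fixed vector. Moreover, $\langle w|\psi_j\rangle=\Delta(v,\psi_j)$ by Lemma \ref{stat}. Thus
\begin{equation}\label{w}
w\perp\KK\qquad\textrm{and}\qquad\langle w|\rho|w\rangle=\sum_j|\Delta(v,\psi_j)|^2.
\end{equation}
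For $\rho=\rho_t$ the first relation gives $w=-\gamma v$, where $\gamma=E(v)-\langle v|\Lambda_{\rho_t}|v\rangle\ge0$. The second relation and (ii) give $\gamma\sqrt t\ge c_m$. $\Box$\medskip

We can now prove that the bounds of Section 3 are optimal. Write $h_2$ for the binary entropy.

\begin{theorem}\label{opt}
In the following claims all systems are finite-dimensional and $0<\lambda\le1/2$. Claims \emph{A--C} hold for both $L=L_F$ and $L=L_C$.\smallskip

\emph{A)} There is an absolute constant $C$ such that for every $\lambda$ some state $\rho$ satisfies
\[
\lm=\lambda,\qquad\omega(\rho)\le2+c,\qquad L(\rho)\ge\frac c{\sqrt\lambda}-C.
\]
If $1/\lambda$ is an integer, $\rho$ can be taken proportional to a projector.\smallskip

\emph{B)} For every $\varepsilon>0$ there are $d_\varepsilon$ and $C_\varepsilon$ such that for all $d\ge d_\varepsilon$ and all $\lambda$ some state $\rho$ satisfies
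\[
\rank\rho_A=d,\qquad\lm\ge\lambda,\qquad L(\rho)\ge\ln d+\frac{c-\varepsilon}{\sqrt\lambda}-C_\varepsilon.
\]

\emph{C)} For every $\lambda$ and every $s\ge h_2(\lambda)$ some state $\rho$ satisfies $\lm=\lambda$, $S(\rho_A)=s$ and $L(\rho)\ge(s-h_2(\lambda))/\lambda$.\smallskip

\emph{D)} For every $\varepsilon>0$ there is a system $AB$ which, for all sufficiently small $\lambda$, has a non-degenerate state $\rho$ with $\lm=\lambda$ and $L_F(\rho)\ge(c-\varepsilon)/\sqrt\lambda$.
\end{theorem}

By claim A and Section 3, for both measures
\[
\sup_{\lm=\lambda}\bigl[L(\rho)-\omega(\rho)\bigr]=\frac c{\sqrt\lambda}+O(1),
\]
where the supremum is over states of all finite-dimensional systems. By claim B, the best constant depending only on $d$ and $\lambda$ is $(1+o(1))(\ln d+c/\sqrt\lambda)$ as $d\to\infty$, uniformly in $\lambda\le1/2$. Claim D shows that the leading term in Corollary \ref{glob} is optimal for the EoF.\smallskip

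\emph{Proof.} The states used for A--C are supported by the span of vectors $e_i\otimes f_i$ with orthonormal $\{e_i\}$ and $\{f_i\}$. So $L_C=L_F$ for these states.\smallskip

A) Take $m=\lfloor1/\lambda\rfloor$ and $\rho=\rho_\lambda$ from (\ref{rt}). Then $\lm=\lambda$, and $\rho$ is proportional to a projector if $\lambda=1/m$. Proposition \ref{ex}(i) gives $\omega(\rho)\le2+c$ and $E_F(\rho)\ge E(v)-c$. By Proposition \ref{ex}(iii),
\[
D(\Lambda_\rho)\ge E_F(\rho)-\langle v|\Lambda_\rho|v\rangle\ge\frac c{\sqrt\lambda}-\frac{C_0}{\sqrt{m\lambda}}-c.
\]
It remains to note that $m\lambda\ge1/2$.\smallskip

For B and C we use states $\rho=(1-a)\varrho+a|\phi\rangle\langle\phi|$, $0<a<1$, where $\varrho$ and the unit vector $\phi$ have orthogonal marginals on both $A$ and $B$. Convexity and monotonicity under local measurements give $E_F(\rho)=(1-a)E_F(\varrho)+aE(\phi)$. Hence $\Tr\Lambda_\rho\varrho=E_F(\varrho)$ and $\langle\phi|\Lambda_\rho|\phi\rangle=E(\phi)$. In particular, the compression of $\Lambda_\rho$ to $\HH_\varrho$ is $\Lambda_\varrho$, and
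\begin{equation}\label{sum}
L_F(\rho)\ge E(\phi)-\min\Sp(\Lambda_\varrho).
\end{equation}

B) Choose $m$ with $c_m\ge\max\{c-\varepsilon,0\}$, and let $d\ge2^{m+1}$. If $\lambda\le1/(m+1)$, take $a=\lambda$ and $\varrho=\rho_t$ with $t=\lambda/(1-\lambda)$. Let $\phi$ be maximally entangled of Schmidt rank $d-2^m$. Then $\rank\rho_A=d$ and $\lm=\lambda$. Since $E(v)\le m\ln2$, inequality (\ref{sum}) and Proposition \ref{ex}(iii) give
\[
L_F(\rho)\ge\ln(d/2)-m\ln2+c_m\bigl(\lambda^{-1/2}-1\bigr).
\]
If $\lambda>1/(m+1)$, take $a=1/2$, a pure product state $\varrho$, and a maximally entangled $\phi$ of Schmidt rank $d-1$. Then $L_F(\rho)\ge\ln(d-1)$, while $c/\sqrt\lambda<c\sqrt{m+1}$ can be absorbed into $C_\varepsilon$.\smallskip

C) Take $a=\lambda$, a pure product state $\varrho$, and $\phi$ with $E(\phi)=(s-h_2(\lambda))/\lambda$. Then $S(\rho_A)=s$, and (\ref{sum}) applies.\smallskip

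D) Choose $m$ with $c_m>\max\{c-\varepsilon,0\}$. In the system of Proposition \ref{ex} put
\[
\sigma_\lambda=(1-n\lambda)\rho_0+\lambda(I_{AB}-P_\KK),\qquad n=4^m-m+1.
\]
For small $\lambda$ this is a non-degenerate invariant state with minimal eigenvalue $\lambda$. Choose optimal decompositions $\{\psi_j^\lambda\}$ of the states $\sigma_\lambda$, all of the same finite length. By continuity of $E$ and $E_F$, each of their limit points as $\lambda\to0$ is an optimal decomposition of $\rho_0$. Put $w_\lambda=\Lambda_{\sigma_\lambda}v-G(v)$. Relations (\ref{w}), continuity of $\Delta$ and Proposition \ref{ex}(ii) with $t=0$ give
\[
\liminf_{\lambda\to0}\lambda\|w_\lambda\|^2=\liminf_{\lambda\to0}\sum_j|\Delta(v,\psi_j^\lambda)|^2\ge c_m^2.
\]
Hence $\liminf_{\lambda\to0}\sqrt\lambda\,\|\Lambda_{\sigma_\lambda}\|\ge c_m$. The maximal eigenvalue of $\Lambda_{\sigma_\lambda}$ lies in $[0,m\ln2]$. So $D(\Lambda_{\sigma_\lambda})\ge\|\Lambda_{\sigma_\lambda}\|$ for small $\lambda$, and the claim follows. $\Box$

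\section{On the decrease of the EoF under mixing}

Let $K_k$ be the least number such that
\[
(1-t)E_F(\rho)+tE_F(\sigma)\le E_F\bigl((1-t)\rho+t\sigma\bigr)+K_k\sqrt{t(1-t)}
\]
for systems $A$ and $B$ of any dimensions, all $t\in(0,1)$, all states $\rho$, and all states $\sigma$ of rank at most $k$. Without a restriction on the rank no such number exists, because the EoF is lockable \cite{lock}.

\begin{theorem}\label{mix}
\emph{A)} For every $k\ge1$,
\[
\ln4k\le K_k\le2c+2\arcosh\sqrt k\le\ln4k+2c.
\]

\emph{B)} $K_1=2c$. Moreover, for every $\varepsilon>0$ there are a state $\rho$ and a pure state $\sigma$ of a finite-dimensional system such that
\[
E_F(\rho)-E_F\bigl((1-t)\rho+t\sigma\bigr)\ge(2c-\varepsilon)\sqrt t
\]
for all sufficiently small $t>0$.
\end{theorem}

\emph{Proof.} A) For the upper bound it suffices to prove that
\begin{equation}\label{hom}
E_F(\rho+\sigma)\ge E_F(\rho)+E_F(\sigma)-2\bigl(c+\arcosh\sqrt k\bigr)\sqrt{\Tr\rho\,\Tr\sigma}
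\end{equation}
for positive trace-class operators with $\rank\sigma\le k$. We may assume that $A$ and $B$ are finite-dimensional. Indeed, the general case follows by applying (\ref{hom}) to $Q_n\rho Q_n$ and $Q_n\sigma Q_n$, with $Q_n$ as in the proof of Theorem \ref{main}, and using (\ref{cut}) and lower semicontinuity. We may also assume that $\rank\sigma=k$.

Any two decompositions of an operator, padded with zero vectors, are related by a unitary matrix \cite{HJW}. Apply this to an optimal decomposition of $\rho+\sigma$ and to the union of the spectral decompositions of $\rho$ and $\sigma$. The optimal decomposition then takes the form $\{\psi_j+\phi_j\}$, where $\{\psi_j\}$ decomposes $\rho$, $\{\phi_j\}$ decomposes $\sigma$, and $\sum_j|\psi_j\rangle\langle\phi_j|=0$. The last relation means that $\sum_j\langle H\phi_j|\psi_j\rangle=0$ for every linear operator $H$. So (\ref{sup}) gives
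\[
E_F(\rho+\sigma)\ge E_F(\rho)+E_F(\sigma)-2\sum_j\bigl(c\|\phi_j\|+\|G(\phi_j)-H\phi_j\|\bigr)\|\psi_j\|.
\]
By the Cauchy--Schwarz inequality, (\ref{hom}) will follow once we find $H$ such that
\begin{equation}\label{lin}
\|G(\phi)-H\phi\|\le\arcosh\sqrt k\qquad\textrm{for all unit }\phi\in\supp\sigma.
\end{equation}

Let $P_\sigma$ be the projector onto $\supp\sigma$. Put $\vartheta=k^{-1}\Tr_BP_\sigma$ and $H=-(\ln\vartheta+\frac12\ln k)\otimes I_B$, where functions of $\vartheta$ are taken on its support. Note that $\phi_A\le k\vartheta$. Write the spectral decompositions $\phi_A=\sum_ip_i|e_i\rangle\langle e_i|$ and $\vartheta=\sum_jq_j|e'_j\rangle\langle e'_j|$ with $p_i,q_j>0$. Following \cite{NS}, use the probability distribution $p_i|\langle e_i|e'_j\rangle|^2$ on pairs $(i,j)$, and let $X=\ln(p_i/q_j)-\frac12\ln k$. Then $\|G(\phi)-H\phi\|^2=\EE X^2$, and
\[
\EE e^X=k^{-1/2}\Tr\phi_A^2\vartheta^{-1}\le\sqrt k,\qquad\EE e^{-X}\le\sqrt k\,\Tr\vartheta=\sqrt k.
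\]
The first estimate uses $\phi_A^{1/2}\vartheta^{-1}\phi_A^{1/2}\le kI_A$. The function $y\mapsto\cosh\sqrt y$ is convex, so $\cosh\sqrt{\EE X^2}\le\EE\cosh X\le\sqrt k$. This proves (\ref{lin}).

The lower bound comes from the usual locking construction, cf.\ \cite{lock}. Identify $\mathbb C^k\oplus\mathbb C^k$ with the span of the vectors $|ii\rangle$, $1\le i\le2k$, and let $U$ be the unitary Fourier matrix of order $k$. Let $\rho$ and $\sigma$ be the normalized projectors onto the orthogonal subspaces $\{(x,Ux)\}$ and $\{(x,-Ux)\}$. For a unit vector $x$, the Shannon entropies of $(|x_i|^2)$ and $(|(Ux)_i|^2)$ sum to at least $\ln k$ \cite{MU}. Hence $E_F(\rho)$ and $E_F(\sigma)$ are at least $\ln2+\frac12\ln k$. The state $(\rho+\sigma)/2$ is separable, so the choice $t=1/2$ gives $K_k\ge\ln4k$.\smallskip

B) Choose $m$ with $2c_m>\max\{2c-\varepsilon,0\}$, and let $\varphi(t)=E_F(\rho_t)$ for the states (\ref{rt}). This function is convex and continuous on $[0,1]$, and $\Tr\Lambda_{\rho_t}(|v\rangle\langle v|-\rho_0)$ is a subgradient at $t\in(0,1)$. So Proposition \ref{ex}(i),(iii) give, for almost all $t\le1/m$,
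\[
(1-t)\varphi'(t)=\langle v|\Lambda_{\rho_t}|v\rangle-E_F(\rho_t)\le c-c_m/\sqrt t.
\]
For small $t$ the right-hand side is negative, so $\varphi'(t)\le c-c_m/\sqrt t$. Integration gives $\varphi(0)-\varphi(t)\ge2c_m\sqrt t-ct$. This proves the second assertion with $\rho=\rho_0$ and $\sigma=|v\rangle\langle v|$. It implies that $K_1\ge2c$, while $K_1\le2c$ by part A. $\Box$\medskip

Thus the square-root decrease in (\ref{drop}) is the fastest that an admixture of finite rank can produce at a state with finite EoF. For a pure admixture, passing from two qubits to arbitrary dimensions can raise its coefficient from $1.07$ to any value below $2c$, but not beyond $2c$.

\end{document}
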